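\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{eg}[thm]{Example}
\newcommand{\re}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cl}{\operatorname{cl}}
\numberwithin{equation}{section}

\begin{document}

\title[Generic Linear Convergence for GSIPs]
{Generic Linear Convergence of Polynomial Optimization Relaxations
for Generalized Semi-Infinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study exchange methods for generalized semi-infinite programs (GSIPs)
with polynomial data on compact sets. Hu and Nie proved that accumulation
points of their method are optimal, provided that equicontinuous polynomial
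extensions exist and the lower level value function is continuous.
We replace the extensions by one explicit quadratic cut per loop.
For almost every choice of the linear part of the objective and of a constant
shift in the constraints, the resulting method reaches the tolerance $\eps$ in
$O(\log(1/\eps))$ loops. This requires no convexity, no continuity of the value
function, and no constraint qualification for the lower level inequalities.
We prove the same bound for the original method with extensions of bounded
degree, and improve it to $O(\log\log(1/\eps))$ at sharp minimizers.
Examples show that the logarithmic bound is attained and that finite
convergence is not generic.
\end{abstract}

\maketitle

\section{Introduction}

A generalized semi-infinite program (GSIP) has the form
\begin{equation}\label{gsip}
\left\{\begin{array}{cl}
\min & f(x)\\
\mathit{s.t.} & g(x,u)\ge 0\quad \forall u\in U(x),\\
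& x\in X,
\end{array}\right.
\end{equation}
with the parameter set
\[
U(x)=\{u\in\re^p:\ E(x,u)=0,\ h(x,u)\ge 0\}.
\]
Here $f$ is a polynomial, and $g=(g_1,\dots,g_s)$, $h=(h_1,\dots,h_m)$ and $E$
are vectors of polynomials. The set $X\subseteq\re^n$ is nonempty, compact and
defined by polynomial equations and inequalities. If $U(x)$ does not vary with
$x$, then \eqref{gsip} is a semi-infinite program (SIP). The lower level value
function is
\[
v(x):=\min_{1\le j\le s}\ \inf_{u\in U(x)} g_j(x,u).
\]
It can be discontinuous, and the feasible set of \eqref{gsip} need not be
closed. Such problems arise in design centering and in robust optimization
with decision dependent uncertainty; see \cite{Stein}.

The exchange method for SIPs \cite{BF} solves a relaxation, finds a most
violated parameter $\hat u$ at its minimizer $\hat x$, and adds the cut
$g(x,\hat u)\ge0$. For a GSIP this cut can remove feasible points. Following a
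conceptual method of Still \cite{Still}, Hu and Nie \cite{HN} use the cut
$g(x,q(x))\ge0$, where $q$ is a \emph{polynomial extension}, that is, a
polynomial map with
\begin{equation}\label{ext}
q(\hat x)=\hat u,\qquad q(x)\in U(x)\quad\forall x\in X .
\end{equation}
Their main theorem \cite[Theorem~3.5]{HN} states that if $(x^*,u^*)$ is an
accumulation point of the computed pairs, $v$ is continuous at $x^*$, and the
extensions are equicontinuous at $x^*$, then $x^*$ is optimal. It gives no
rate. Moreover, extensions need not exist, for instance when $U(x)$ is empty
for some $x\in X$. Hu, Nie and Zhong \cite{HNZ} strengthen the relaxations by
KKT conditions when $U(x)=\{u:Au\ge b(x)\}$. Outside of convex and concave
cases, their convergence theorem is of the same kind.

A different remedy is the disjunctive cut
\begin{equation}\label{disj}
\hat u\notin U(x)\quad\text{or}\quad g(x,\hat u)\ge 0 .
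\end{equation}
A relaxed form of it is used by Mitsos and Tsoukalas \cite{MT}, and equality
constraints are treated in \cite{DGM}. These cuts need no extensions. However,
we show in Example~\ref{eg:disj} that at least of order $\eps^{-(n-1)/2}$ of
them can be necessary for accuracy $\eps$, even after perturbation.

Rates are known under additional structure. Oustry and Cerulli \cite{OC}
prove sublinear rates for convex SIPs. Flinth, de Gournay and Weiss \cite{FGW}
prove eventual linear convergence of an exchange method for nondegenerate
total variation problems. Seidel and K\"ufer \cite{SK} modify the exchange
method for SIPs and obtain local quadratic convergence. They assume that the
iterates converge to a strongly stable point at which the lower level
minimizers are unique and nondegenerate; see \cite{Seidel} for further local
results. For nonsmooth nonconvex SIPs, the recent work \cite{BT} proves
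stationarity of cluster points. We do not know of an earlier logarithmic bound
on the number of loops of a global exchange method for general nonconvex GSIPs.

\bigskip\noindent{\bf Contributions}\,
We embed \eqref{gsip} in a family with objective $f(x)+c^Tx$, in which the
constant terms of the constraints are shifted by a scalar $\delta$.
The polynomials $f,g,h$ themselves are not assumed to be generic.

\begin{itemize}
\item We give an explicit quadratic cut in the variable $x$ alone. It is
available for every bounded system of lower level inequalities. Equality
constraints are allowed if their gradients in $u$ are linearly independent.

\item For all but finitely many $\delta$, and then for all $c$ outside a proper
algebraic set, the method with these cuts converges linearly to the global
optimal value. Only $O(\log(1/\eps))$ of its loops have a violation larger than
$\eps$ (Theorem~\ref{thm:lin}). The function $v$ may be discontinuous, and the
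lower level minimizers may be degenerate or infinite in number.

\item The same holds for the unmodified method of \cite{HN} when the
parameter sets and the degrees of the extensions are uniformly bounded.
The degree bound holds for the box, simplex, ball and ellipsoid formulas given
there. At a sharp minimizer, this method needs only $O(\log\log(1/\eps))$ loops
(Theorem~\ref{thm:sharp}).
\end{itemize}

The unperturbed values $c=0$ and $\delta=0$ can be exceptional.
Example~\ref{eg:exc} shows that exceptions of both kinds occur.

The proof counts the iterates whose violation is about $\eps$. They lie in a
region of width $O(\sqrt\eps)$ along a certain subspace and of width $O(\eps)$
across it. We show that each cut removes a region of comparable widths,
although the algorithm does not know the subspace. So boundedly many loops
occur at each scale. Related volume counts are used for the cluster problem in
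branch-and-bound \cite{KB}.

Section~\ref{sec:pre} lists the tools we use. Section~\ref{sec:alg} presents
the cuts and the algorithm. Section~\ref{sec:gen} establishes the generic
properties from which the rates are derived in Section~\ref{sec:rate}.
Section~\ref{sec:eg} contains lower bounds, and Section~\ref{sec:con}
discusses remaining questions.

\section{Preliminaries}\label{sec:pre}

\noindent{\bf Notation}\,
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $e$
for the all-ones vector, $\cl$ for closure, and $t_+=\max\{t,0\}$. We put
$z=(x,u)$ and $f_c(x)=f(x)+c^Tx$. The Jacobian of $E$ is $DE$, and its part in
$u$ is $D_uE$. Given a subspace $T\subseteq\re^n$, we write $w=w_T+w_N$ with
$w_T\in T$ and $w_N\in T^\perp$. A property holds for \emph{generic} $c$ if it
holds outside the zero set of a nonzero polynomial.

The letter $C$ denotes a positive constant that may change from line to line.
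It may depend on the problem data, including $c$, $\delta$ and the bounds $L$
and $d_0$ below. It never depends on the loop number, on $\eps$, or on the
choices made by the algorithm.

\subsection{Tools from real geometry}
We use the following standard facts \cite{BCR}. Sets defined by first order
formulas in semialgebraic data are semialgebraic, and semialgebraic families of
nonempty sets have semialgebraic selections. A semialgebraic subset of $\re^n$
of measure zero lies in a proper algebraic set. A semialgebraic function on
$\re^n$ is analytic outside such a set, and one on $(0,1)$ has a Puiseux
expansion at $0$. A semialgebraic set has a finite partition into smooth
semialgebraic manifolds (strata) satisfying Whitney's condition (a): if points
of one stratum converge to a point $\zeta$ of the set and their tangent spaces
converge, then the limit contains the tangent space at $\zeta$ of the stratum
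of $\zeta$. A polynomial has finitely many critical values on each stratum.

We also use Hironaka's theorem in the following form.

\begin{thm}[{\cite[Corollary~4.9]{BM}}]\label{thm:res}
Let $\psi\not\equiv0$ be analytic on a connected open set $O\subseteq\re^N$.
There are a real analytic manifold $\tilde O$ and a proper surjective analytic
map $\pi:\tilde O\to O$ such that, in suitable coordinates near each point of
$\tilde O$, the function $\psi\circ\pi$ is a monomial times a nowhere vanishing
analytic function.
\end{thm}

\section{Polynomial optimization relaxations}\label{sec:alg}

\subsection{Two settings}
The first setting uses no extensions. The second is that of \cite{HN}.

\medskip\noindent{\bf Setting I.}
For some $\delta_0>0$, the set
\[
Z:=\{(x,u):\ x\in X,\ E(x,u)=0,\ h(x,u)\ge-\delta_0e\}
\]
is bounded, and $D_uE$ has full row rank on $Z$. For $\delta>-\delta_0$, let
\[
\F:=\{x\in X:\ g(x,u)+\delta e\ge0\ \text{ whenever }\
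E(x,u)=0,\ h(x,u)\ge\delta e\}.
\]
For $x\in X$, let $\sigma(x)$ be the largest optimal value of the polynomial
optimization problems
\begin{equation}\label{Q}
\left\{\begin{array}{cl}
\max\limits_{u,t} & t\\
\mathit{s.t.} & -g_j(x,u)\ge t,\ \ h(x,u)\ge te,\ \ E(x,u)=0,\ \ t\ge-\delta_0,
\end{array}\right.
\end{equation}
for $j=1,\dots,s$. If all of them are infeasible, let $\sigma(x)=-\delta_0$.
Max-min functions of this kind are standard for GSIPs \cite{GJS}.

The set $Z$ is bounded if $h$ contains a ball constraint, which can be added
whenever the sets $U(x)$ are uniformly bounded. If there are no equality
constraints, Setting I requires nothing else.

\medskip\noindent{\bf Setting II.}
The sets $U(x)$, $x\in X$, are nonempty, and $Z:=\{(x,u):x\in X,\,u\in U(x)\}$
is bounded. The extensions \eqref{ext} called for by the algorithm exist and
are chosen with degree at most $d_0$. For $\delta\in\re$, let
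\[
\F:=\{x\in X:\ g(x,u)+\delta e\ge0\ \ \forall u\in U(x)\},\qquad \sigma:=-v .
\]

\medskip
In either setting we want to compute
\[
f^*:=\inf\{f_c(x):\ x\in\F\}.
\]
For $c=0$ and $\delta=0$ this is \eqref{gsip}. The function
$\sigma:X\to\re$ is bounded, semialgebraic and independent of $(c,\delta)$.
Directly from the definitions,
\begin{equation}\label{sandwich}
\{x\in X:\sigma(x)<\delta\}\subseteq\F\subseteq\{x\in X:\sigma(x)\le\delta\}.
\end{equation}
Let $\Gamma\subseteq\re^{n+1}$ be the closure of the graph of $\sigma$, and put
\[
S:=\{x:\ (x,t)\in\Gamma\ \text{for some}\ t\le\delta\}.
\]
This set is compact and semialgebraic, and $\F\subseteq S\subseteq X$.
Lemma~\ref{lem:level} will show that $S=\cl\F$ for all but finitely many
$\delta$.

\subsection{Ellipsoidal cuts}
Consider Setting I. Fix $L\ge1$ such that, at all points within distance $2$
of $Z$, the gradients and Hessians of all $g_j$ and $h_i$ have norm at most
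$L$, and $\|D^2E[d,d]\|\le L\|d\|^2$ for all $d$. Such an $L$ can be computed
from the coefficients and the radius of a ball containing $Z$.

Let $\hat z=(\hat x,\hat u)\in Z$ and $j$ be such that the polynomials
\[
G_0:=-g_j-\delta,\qquad G_i:=h_i-\delta\quad(i=1,\dots,m)
\]
are all positive at $\hat z$. Let $\mu$ be the minimum of $1$ and the smallest
singular value of $D_uE(\hat z)$, with $\mu=1$ if there are no equalities.
Define
\[
\gamma:=\min\{1,G_0(\hat z),\dots,G_m(\hat z)\},\qquad
\tau:=\frac{\mu^2\gamma}{16L},
\]
\begin{equation}\label{H}
H:=\frac{L}{\tau}I_{n+p}+\frac{DE(\hat z)^TDE(\hat z)}{\tau^2}
+4\sum_{i=0}^m\frac{\nabla G_i(\hat z)\nabla G_i(\hat z)^T}{G_i(\hat z)^2}.
\end{equation}
Let $A:=H_{xx}-H_{xu}H_{uu}^{-1}H_{ux}$ be the Schur complement, so that
\begin{equation}\label{schur}
w^TAw=\min\{d^THd:\ d=(w,a),\ a\in\re^p\}.
\end{equation}
The \emph{ellipsoidal cut} at $(\hat z,j)$ is
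\begin{equation}\label{cut}
(x-\hat x)^TA(x-\hat x)\ge1 .
\end{equation}
It removes the projection to the $x$-space of an ellipsoid of Dikin type
\cite{Dikin} centered at the violating pair $\hat z$. Removing a norm ball
around an infeasible point is a known device in Lipschitz optimization
\cite{GMPS}. For our purpose, the shape of the ellipsoid is essential.

\begin{lem}\label{lem:valid}
If $x\in X$ violates \eqref{cut}, then $\sigma(x)\ge\delta+\gamma/5$.
\end{lem}
\begin{proof}
By \eqref{schur}, there is $d=(x-\hat x,a)$ with $d^THd<1$. Hence
\[
L\|d\|^2<\tau,\qquad \|DE(\hat z)d\|<\tau,\qquad
|\nabla G_i(\hat z)^Td|<G_i(\hat z)/2 .
\]
Put $r=4\tau/\mu=\mu\gamma/(4L)$. Then $\|d\|\le1/4$, $r\le 1/4$ and
$Lr^2\le\tau$. We claim that $z':=\hat z+d+(0,b)$ satisfies $E(z')=0$ for some
$b$ with $\|b\|\le r$. Without equalities, take $b=0$. Otherwise, let
$J=D_uE(\hat z)$ and $R(b)=E(\hat z+d+(0,b))-Jb$. For $\|b\|\le r$, Taylor's
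formula gives
\[
\|R(b)\|\le\tau+\tfrac L2(\|d\|+r)^2\le3\tau .
\]
The matrix $J$ has a right inverse $J^+$ of norm at most $1/\mu$. So
$b\mapsto-J^+R(b)$ maps the ball $\|b\|\le r$ into itself. By Brouwer's theorem
it has a fixed point. There $Jb+R(b)=0$, which proves the claim.

For each $i$,
\[
G_i(z')\ge\tfrac12G_i(\hat z)-\tfrac L2\|d\|^2-Lr
\ge\frac\gamma2-\frac\gamma{32}-\frac\gamma4>\frac\gamma5 .
\]
Thus the $u$-part of $z'$ and $t=\delta+\gamma/5$ are feasible for \eqref{Q}.
\end{proof}

\subsection{The algorithm}

\begin{alg}\label{alg}
Start with $k=0$ and $\F_0=X$.
\begin{description}
\item[Step 1] If $\F_k=\emptyset$, stop. Otherwise, compute a global minimizer
$x_k$ of
\[
(P_k):\qquad f_k:=\min\{f_c(x):\ x\in\F_k\}.
\]
\item[Step 2] Compute the violation $\eps_k:=(\sigma(x_k)-\delta)_+$.
If $\eps_k=0$, stop.
\item[Step 3] Obtain $\F_{k+1}$ from $\F_k$ as follows.

In Setting I, let $j$ and $u_k$ attain $\sigma(x_k)$ in \eqref{Q}, put
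$z_k=(x_k,u_k)$, and add the cut \eqref{cut} at $(z_k,j)$.

In Setting II, for each $j$ whose constraint is violated at $x_k$, take a
minimizer of $g_j(x_k,\cdot)$ on $U(x_k)$ and an extension $q_{k,j}$ of it, and
add $g(x,q_{k,j}(x))+\delta e\ge0$.
\item[Step 4] Increase $k$ by one and return to Step 1.
\end{description}
\end{alg}

In Setting II this is \cite[Algorithm~3.3]{HN}. In Setting I, the problem
$(P_k)$ has the constraints of $X$ and $k$ quadratic inequalities, with no new
variables. All subproblems are polynomial optimization problems, to which
Moment-SOS relaxations \cite{Las} apply. As in \cite{HN}, we assume that they
are solved globally. Our measure of cost is
\[
N(\eps):=\#\{k:\ \eps_k>\eps\}.
\]
With the stopping test $\eps_k\le\eps$, there are at most $N(\eps)+1$ loops.

\subsection{Convergence properties}
We record some estimates for loops with $\eps_k>0$. Let
$\bar\eps:=\max\{1,\sup\sigma-\delta\}$, so that $\eps_k\le\bar\eps$.

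In Setting I, $\min_iG_i(z_k)=\eps_k$, so $\gamma\ge\eps_k/\bar\eps$. Also,
$\mu$ is bounded away from zero on the compact set $Z$. The $k$th cut therefore
satisfies
\begin{equation}\label{estI}
G_i(z_k)\ge\eps_k,\qquad \tau\ge\eps_k/C,\qquad \|A\|\le\|H\|\le C/\eps_k^2 .
\end{equation}

In Setting II, let $\phi_k(x):=g_j(x,q_{k,j}(x))+\delta$ for a most violated
index $j$. Then
\begin{equation}\label{estII}
\phi_k\ge\delta-\sigma\ \text{on }X,\qquad \phi_k(x_k)=-\eps_k,\qquad
\phi_k\ge0\ \text{on }\F_{k+1}.
\end{equation}
The $\phi_k$ have degrees at most some $d_1$ and are uniformly bounded on $X$,
since $Z$ is bounded. The restriction to $X$ of polynomials of degree at most
$d_1$ is a linear map with finite dimensional range, so it has a bounded linear
right inverse. Without changing their values on $X$, we may thus assume that
all $\phi_k$ lie in a fixed closed ball $\mathcal P$ of the space of
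polynomials of degree at most $d_1$. Their first and second derivatives are
then uniformly bounded on bounded sets.

\begin{thm}[Asymptotic convergence]\label{thm:asym}
In either setting, and for all $c$ and $\delta$, we have $S\subseteq\F_k$ for
every $k$. If $S=\emptyset$, Algorithm~\ref{alg} stops in Step~1 after finitely
many loops. If it stops in Step~2, then $x_k$ minimizes $f_c$ on $S$. If it
does not stop, then $\eps_k\to0$, the values $f_k$ increase to $\min_Sf_c$, and
every accumulation point of $\{x_k\}$ minimizes $f_c$ on $S$.
\end{thm}
\begin{proof}
A point of $S$ is a limit of points $y_l\in X$ with
$\lim\sigma(y_l)\le\delta$. In Setting I, Lemma~\ref{lem:valid} shows that a
given cut holds at $y_l$ for large $l$. In Setting II, each cut polynomial is
at least $\delta-\sigma(y_l)$ at $y_l$. Passing to the limit gives
$S\subseteq\F_k$. If $\eps_k=0$, then $x_k\in S$, so $x_k$ minimizes $f_c$
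on $S$.

For $i<k$, the point $x_k$ satisfies the cuts of loop $i$. By \eqref{estI} or
\eqref{estII},
\begin{equation}\label{crude}
\eps_i\le C\|x_k-x_i\|.
\end{equation}
Since $X$ is bounded, $N(\eps)$ is finite for each $\eps>0$. So in an infinite
run $\eps_k\to0$, that is, $\sigma(x_k)\to\delta$. An accumulation point
$\bar x$ exists and satisfies $(\bar x,\delta)\in\Gamma$. Hence $\bar x\in S$,
and in particular $S\neq\emptyset$. Finally,
$f_c(\bar x)=\lim f_k\le\min_Sf_c$.
\end{proof}

In Setting II, continuity of $v$ at $\bar x$ gives $\sigma(\bar x)=\delta$ and
so $\bar x\in\F$. This is the conclusion of \cite[Theorem~3.5]{HN}.

\section{Generic properties}\label{sec:gen}

\subsection{The shift of the constraints}
The first lemma is a Sard type statement in the spirit of \cite{Ioffe,BHP}.
We include a proof because $\sigma$ need not be continuous.

\begin{lem}\label{lem:level}
There is a finite set $\Delta\subseteq\re$ such that $S=\cl\F$ for all
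$\delta\notin\Delta$. If in addition $\F\ne\emptyset$, then
\begin{equation}\label{eb}
\dist(x,S)\le C\,(\sigma(x)-\delta)_+\qquad\forall x\in X .
\end{equation}
\end{lem}
\begin{proof}
Stratify $\Gamma$ with Whitney's condition (a). Let $t(\zeta)$ be the last
coordinate of $\zeta\in\Gamma$, and let $\nabla t(\zeta)$ be its gradient along
the stratum of $\zeta$. The set $\Delta:=\{t(\zeta):\nabla t(\zeta)=0\}$ is
finite. Fix $\delta\notin\Delta$. There are $r,\kappa>0$ such that
\begin{equation}\label{slope}
\|\nabla t(\zeta)\|\ge2\kappa\quad\text{whenever}\quad|t(\zeta)-\delta|\le r .
\end{equation}
Otherwise, by compactness, some sequence in one stratum would converge to a
point $\zeta$ with $t(\zeta)=\delta$, and its tangent spaces would converge to
a subspace orthogonal to the last axis. Condition (a) would give
$\nabla t(\zeta)=0$, a contradiction.

By \eqref{slope}, every point of $\Gamma$ with $t\le\delta$ is a limit of
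points of $\Gamma$ with $t<\delta$, and hence of points of the graph of
$\sigma$ with $t<\delta$. With \eqref{sandwich}, this gives $S=\cl\F$.

The bound \eqref{eb} is clear if $\sigma(x)\le\delta$. If $\sigma(x)>\delta+r$,
it holds because $X$ is bounded. In the remaining case, put
$\zeta_0=(x,\sigma(x))$ and let $\zeta$ minimize
\[
(t(\zeta)-\delta)_++\kappa\|\zeta-\zeta_0\|
\]
over $\Gamma$. The minimum is at most $\sigma(x)-\delta\le r$. If
$t(\zeta)>\delta$, then by \eqref{slope} a short move within the stratum in the
direction $-\nabla t(\zeta)$ would decrease this function. So
$t(\zeta)\le\delta$, and
$\kappa\dist(x,S)\le\kappa\|\zeta-\zeta_0\|\le\sigma(x)-\delta$.
\end{proof}

\subsection{Lifting directions}
The next lemma takes the place of lower level nondegeneracy. It produces
directions along which each of several functions changes only in proportion to
its own size. Obtaining such vector fields from normal crossings is a familiar
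technique in equisingularity theory.

\begin{lem}\label{lem:lift}
Let $O\subseteq\re^N$ be open and connected. Let $y:O\to\re^\ell$, with
$\ell\ge1$, and finitely many functions $\psi_i:O\to\re$ be analytic. Almost
every $y^*\in\re^\ell$ has the following property. For each compact
$Z'\subseteq O$ there are $r,K>0$ such that, for all $z\in Z'$ with
$\|y(z)-y^*\|<r$ and all $w\in\re^\ell$, some $\xi\in\re^N$ satisfies
\[
Dy(z)\xi=w,\qquad\|\xi\|\le K\|w\|,\qquad
|\nabla\psi_i(z)^T\xi|\le K|\psi_i(z)|\,\|w\|\quad\forall i .
\]
\end{lem}
\begin{proof}
Discard the $\psi_i$ that vanish identically, and apply Theorem~\ref{thm:res}
to the product of the others. Analytic germs have unique factorization. So
$\tilde O$ is covered by countably many charts, with coordinates $t$, in each
of which $\psi_i\circ\pi=t^{\alpha_i}\beta_i(t)$ with $\beta_i$ nowhere zero.
For each chart and each set $I$ of coordinate indices, restrict $y\circ\pi$ to
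$\{t_j=0,\ j\in I\}$. By Sard's theorem, almost every $y^*$ is a regular value
of all these restrictions. Fix such a $y^*$.

Let $\omega\in\tilde O$ satisfy $y(\pi(\omega))=y^*$. Choose one of the charts
containing $\omega$, and let $I=\{j:t_j(\omega)=0\}$. By regularity, there is a
set $J$ of $\ell$ indices outside $I$ such that the vectors
$\partial_j(y\circ\pi)$, $j\in J$, form a basis of $\re^\ell$ at $\omega$.
Take a compact neighborhood of $\omega$ on which they remain a basis and
$t_j\ne0$ for $j\in J$. On it, for $j\in J$,
\[
\partial_j(\psi_i\circ\pi)=
\Big(\frac{\alpha_{ij}}{t_j}+\frac{\partial_j\beta_i}{\beta_i}\Big)\,
\psi_i\circ\pi ,
\]
and the factor in parentheses is bounded. At a point $t$ of this neighborhood,
write $w=\sum_{j\in J}\lambda_j\partial_j(y\circ\pi)(t)$. Then
$\|\lambda\|=O(\|w\|)$ uniformly, and
$\xi=\sum_{j\in J}\lambda_j\partial_j\pi(t)$ has the required properties at
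$z=\pi(t)$.

Since $\pi$ is proper, $\pi^{-1}(Z')$ is compact. The interiors of finitely
many of these neighborhoods cover its part where $y\circ\pi=y^*$. By
compactness they also cover its part where $\|y\circ\pi-y^*\|<r$, for some
$r>0$. The surjectivity of $\pi$ completes the proof.
\end{proof}

\subsection{The linear part of the objective}
Parts (a) and (b) below are a form of the known generic quadratic growth and
active manifold structure of semialgebraic problems \cite{DIL}. That structure
is used in \cite{DJ} to accelerate a local first order method. We give a direct
proof, which also yields part (c).

\begin{prop}\label{prop:gen}
Let $S\subseteq\re^n$ and $Z\subseteq\re^{n+p}$ be compact semialgebraic sets
with $S\neq\emptyset$, and let $\psi_i$ be finitely many polynomials in
$(x,u)$. For generic $c$, there are $x^*\in S$, a subspace $T\subseteq\re^n$
and $K>0$ such that:
\begin{itemize}
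\item[(a)] $\|x-x^*\|^2+\|(x-x^*)_N\|\le K\,(f_c(x)-f_c(x^*))$ for all
$x\in S$;
\item[(b)] $\dist(x^*+w,S)\le K\|w\|^2$ for all $w\in T$;
\item[(c)] for all $z=(x,u)\in Z$ and $w\in T$, there is $\xi=(\xi_x,\xi_u)$
with $\|\xi\|\le K\|w\|$ and
\[
\|\xi_x-w\|\le K\|x-x^*\|\,\|w\|,\qquad
|\nabla\psi_i(z)^T\xi|\le K|\psi_i(z)|\,\|w\|\quad\forall i .
\]
\end{itemize}
\end{prop}
\begin{proof}
If $T$ is represented by its orthogonal projector, the assertion about $c$ is a
first order formula. So the set where it fails is semialgebraic, and it
suffices to show that this set has measure zero.

The function $V(c):=\min_Sf_c$ is concave and semialgebraic. On an open set of
full measure, it is analytic and its Hessian has locally constant rank. Every
minimizer of $f_c$ on $S$ is a supergradient of $V$ at $c$. On this open set
the minimizer is therefore unique and equals $\chi(c):=\nabla V(c)$.

By the constant rank theorem, the open set is covered by countably many open
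balls $W$ of the following kind. The rank of $\nabla^2V$ is a constant $\ell$
on $W$, and there is an analytic chart
\[
\Psi=(y,\tilde y):O'\to\re^\ell\times\re^{n-\ell}
\]
on a connected open set $O'\supseteq\chi(W)$, such that $\tilde y\circ\chi=0$
and $y\circ\chi$ is a submersion on $W$. Fix one such ball. For $c\in W$, put
\[
x^*=\chi(c),\qquad T=\operatorname{range}\nabla^2V(c)=\ker D\tilde y(x^*).
\]

(a) For $x\in S$ and $b\in\re^n$, the inequality $f_{c+b}(x)\ge V(c+b)$ reads
\begin{equation}\label{dual}
f_c(x)-f_c(x^*)\ge\big[V(c+b)-V(c)-b^Tx^*\big]-b^T(x-x^*).
\end{equation}
The bracket is $O(\|b\|^2)$ for small $b$. Take $b=-t(x-x^*)$ with a small
fixed $t>0$, which is possible since $S$ is bounded. Then the right hand side
is at least $\frac t2\|x-x^*\|^2$.

The fiber $\{c'\in W:\chi(c')=x^*\}$ is convex, being the set of maximizers on
$W$ of the concave function $V(c')-c'^Tx^*$. It is also a manifold of dimension
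$n-\ell$, whose tangent space at $c$ is $\ker\nabla^2V(c)=T^\perp$. By
convexity it lies in $c+T^\perp$, and by dimension it is open there. So the
bracket in \eqref{dual} vanishes for all $b\in T^\perp$ with $\|b\|\le t'$, for
some $t'>0$. Maximizing over these $b$ gives the lower bound
$t'\|(x-x^*)_N\|$. The two bounds prove (a).

(b) Write $w=\nabla^2V(c)b$ with $b\in T$, so that $\|b\|=O(\|w\|)$. For small
$w$, the point $\chi(c+b)\in S$ equals $x^*+w+O(\|w\|^2)$. For the other $w$,
use $\dist(x^*+w,S)\le\|w\|$.

(c) If $\ell=0$, take $\xi=0$. Otherwise, apply Lemma~\ref{lem:lift} on
$O'\times\re^p$ to the map $(x,u)\mapsto y(x)$, and to the $\psi_i$ together
with the components of $\tilde y$. The preimage of a null set under a
submersion is null. So for almost every $c\in W$, the lemma applies to
$y^*=y(x^*)$. Let $Z'$ be the part of $Z$ over a closed ball in $O'$ centered
at $x^*$.

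There is $r>0$ such that, for $z\in Z$ with $\|x-x^*\|<r$ and $w\in T$, the
lemma applied to the vector $Dy(x^*)w$ gives a vector $\xi$ with the required
bounds on $\|\xi\|$ and $\nabla\psi_i(z)^T\xi$, and with
\[
Dy(x)\xi_x=Dy(x^*)w,\qquad
\|D\tilde y(x)\xi_x\|\le C\|\tilde y(x)\|\,\|w\|\le C\|x-x^*\|\,\|w\| .
\]
Since $D\tilde y(x^*)w=0$, it follows that
\begin{align*}
D\Psi(x)(\xi_x-w)
&=\big[D\Psi(x)\xi_x-D\Psi(x^*)w\big]+\big[D\Psi(x^*)-D\Psi(x)\big]w\\
&=O(\|x-x^*\|\,\|w\|).
\end{align*}
The inverse of $D\Psi(x)$ is bounded near $x^*$, which gives the bound on
$\xi_x-w$. For $\|x-x^*\|\ge r$, take $\xi=0$ and $K\ge1/r$.
\end{proof}

\section{Convergence rates}\label{sec:rate}

By Theorem~\ref{thm:asym} and Lemma~\ref{lem:level}, if $\delta\notin\Delta$,
then for every $c$ the algorithm detects infeasibility, or its lower bounds
reach or converge to $f^*$. We now prove the main result.

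\begin{thm}[Linear convergence]\label{thm:lin}
Assume Setting I or Setting II. Let $\delta$ lie outside the finite set
$\Delta$, and suppose $\F\neq\emptyset$. For generic $c$, the function $f_c$
has a unique minimizer $x^*$ on $\cl\F$, and there are $C>0$ and
$\theta\in(0,1)$ such that every run of Algorithm~\ref{alg} satisfies
\[
N(\eps)\le C\log(1/\eps)\qquad(0<\eps\le1/2),
\]
\[
0\le f^*-f_k\le C\theta^k,\qquad \|x_k-x^*\|^2\le C\eps_k,\qquad
\sum_k\|x_k-x^*\|\le C .
\]
In particular, the iterates end at $x^*$ or converge to it. If the infimum
$f^*$ is attained on $\F$, then it is attained at $x^*$.
\end{thm}
\begin{proof}
Apply Proposition~\ref{prop:gen} to $S=\cl\F$, the set $Z$, all polynomials
$-g_j-\delta$ and $h_i-\delta$, and the components of $E$. By (a), $x^*$ is the
unique minimizer on $S$, and $f_c(x^*)=f^*$.

\smallskip\noindent\emph{Location of the iterates.}
Let $y_k\in S$ be nearest to $x_k$. By \eqref{eb}, $\|x_k-y_k\|\le C\eps_k$.
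Since $S\subseteq\F_k$,
\[
f_k\le f^*\le f_c(y_k)\le f_k+C\eps_k .
\]
Applying (a) at $y_k$ and using $\eps_k\le\bar\eps$, we get
\begin{equation}\label{loc}
f^*-f_k\le C\eps_k,\qquad \|x_k-x^*\|^2+\|(x_k-x^*)_N\|\le C\eps_k .
\end{equation}
For $0<\eps\le\bar\eps$, define a label set and a norm on $\re^n$ by
\[
\mathcal K_\eps:=\{k:\ \eps<\eps_k\le2\eps\},\qquad
\|w\|_\eps:=\frac{\|w_T\|}{\sqrt\eps}+\frac{\|w_N\|}{\eps}.
\]
By \eqref{loc},
\begin{equation}\label{ball}
\|x_k-x^*\|\le C\sqrt\eps,\qquad\|x_k-x^*\|_\eps\le C
\qquad(k\in\mathcal K_\eps).
\end{equation}

\smallskip\noindent\emph{Separation of the iterates.}
Let $i<k$ belong to $\mathcal K_\eps$, and put $w=x_k-x_i$. We claim that
\begin{equation}\label{sep}
\|w\|_\eps\ge1/C .
\end{equation}

Consider Setting I, and let $G_l,\tau,H,A$ refer to the cut of loop $i$. Let
$\xi$ be given by (c) for the point $z_i$ and the vector $w_T$. Put
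$d=(w,\xi_u)$. By (c) and \eqref{ball},
\[
\|d-\xi\|=\|w-\xi_x\|\le\|w_N\|+C\sqrt\eps\,\|w_T\|\le C\eps\|w\|_\eps .
\]
Since $E(z_i)=0$, part (c) gives $DE(z_i)\xi=0$. Using $G_l(z_i)>\eps$, we
obtain
\begin{align*}
\|d\|&\le\|\xi\|+\|d-\xi\|\le C\sqrt\eps\,\|w\|_\eps,\\
\|DE(z_i)d\|&\le C\eps\|w\|_\eps,\\
|\nabla G_l(z_i)^Td|&\le C\,G_l(z_i)\|w_T\|+C\eps\|w\|_\eps
\le C\,G_l(z_i)\|w\|_\eps .
\end{align*}
As $\tau\ge\eps/C$ by \eqref{estI}, each term of \eqref{H} contributes at most
$C\|w\|_\eps^2$ to $d^THd$. The point $x_k$ satisfies the cut of loop $i$, so
\eqref{schur} gives
\[
1\le w^TAw\le d^THd\le C\|w\|_\eps^2 .
\]

Now consider Setting II. Let $\phi=\phi_i$ and $b=(\nabla\phi(x^*))_T$. Since
$\phi(x_i)<0$, Taylor's formula at $x^*$ and \eqref{ball} give
\[
\phi(x^*)\le C\sqrt\eps\,\|b\|+C\eps .
\]
On the other hand, $\phi\ge0$ on $S$ and $\|b\|\le C$. For $0<t\le1$, part (b)
and Taylor's formula give
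\[
-Ct^2\|b\|^2\le\phi(x^*-tb)\le\phi(x^*)-t\|b\|^2+Ct^2\|b\|^2 .
\]
A small fixed $t$ yields $\|b\|^2\le C\phi(x^*)$. Therefore
$\|b\|^2\le C\sqrt\eps\,\|b\|+C\eps$, and so $\|b\|\le C\sqrt\eps$. By
\eqref{ball}, we then have $\|(\nabla\phi)_T\|\le C\sqrt\eps$ on the whole
segment from $x_i$ to $x_k$. With \eqref{estII},
\[
\eps<\phi(x_k)-\phi(x_i)\le C\sqrt\eps\,\|w_T\|+C\|w_N\|=C\eps\|w\|_\eps .
\]
This proves \eqref{sep} in both settings.

\smallskip\noindent\emph{Counting.}
For any norm on $\re^n$, a ball of radius $R$ contains at most $(1+2R/r)^n$
points with mutual distances at least $r$, by comparison of volumes. So
\eqref{ball} and \eqref{sep} give $\#\mathcal K_\eps\le C_1$, with $C_1$
independent of $\eps$. Taking $\eps=\bar\eps/2,\bar\eps/4,\dots$, we find
\[
N(2^{-l}\bar\eps)\le C_1l\quad(l=0,1,\dots),\qquad \sum_k\sqrt{\eps_k}\le C .
\]
The first inequality gives the bound on $N(\eps)$. It also gives
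$\min_{i\le k}\eps_i\le2^{-\lfloor k/C_1\rfloor}\bar\eps$. Since $f_k$ is
nondecreasing, the remaining assertions follow from \eqref{loc}, with
$\theta=2^{-1/C_1}$.
\end{proof}

With extensions, convergence is faster at a sharp minimizer, for any $c$ and
again without lower level nondegeneracy. The curve argument in the proof is
modeled on the semismoothness of tame functions \cite{BDL}.

\begin{thm}[Sharp minimizers]\label{thm:sharp}
Assume Setting II and $\delta\notin\Delta$. Suppose there are $x^*\in\cl\F$ and
$\kappa>0$ with $f_c(x)-f_c(x^*)\ge\kappa\|x-x^*\|$ for all $x\in\F$. Then
\[
N(\eps)\le C\log\log(1/\eps)\qquad(0<\eps\le1/10).
\]
\end{thm}
\begin{proof}
The growth inequality extends to $S=\cl\F$. The argument for \eqref{loc} now
gives $\|x_k-x^*\|\le K\eps_k$ for some $K>0$. For $r>0$, let $\mathcal Q_r$ be
the set of pairs $(x,\phi)\in X\times\mathcal P$ with
\[
\sigma(x)-\delta=r,\quad\|x-x^*\|\le Kr,\quad\phi(x)=-r,\quad
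\phi\ge\delta-\sigma\ \text{on }X .
\]
This is a semialgebraic family, and $(x_k,\phi_k)\in\mathcal Q_{\eps_k}$
whenever $\eps_k>0$. Each such $\phi$ has $\phi(x^*)\ge0$, because $x^*\in S$.
If $\mathcal Q_r$ is empty for all small $r$, then $N(\eps)$ is bounded by
\eqref{crude}. Otherwise it is nonempty for all small $r$, and we put
\[
\omega(r):=\sup\{\phi(x^*):\ (x,\phi)\in\mathcal Q_r\}.
\]

We first show $\omega(r)=o(r)$. Choose a semialgebraic curve
$(x(r),\varphi_r)\in\mathcal Q_r$ with $\varphi_r(x^*)\ge\omega(r)/2$. It is
smooth for small $r>0$. By Puiseux expansion, as $r\to0$ the polynomials
$\varphi_r$ have a limit $\varphi_0$, and $(x(r)-x^*)/r$ and $x'(r)$ have a
common finite limit $w$. The function $\rho\mapsto\varphi_r(x(\rho))+\rho$ is
nonnegative and vanishes at $\rho=r$. Hence
$\nabla\varphi_r(x(r))^Tx'(r)=-1$, and in the limit
$\nabla\varphi_0(x^*)^Tw=-1$. Thus
\[
\varphi_r(x^*)=\varphi_r(x(r))-r\,\nabla\varphi_0(x^*)^Tw+o(r)=o(r).
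\]
Since $\omega$ is semialgebraic, there is $\alpha>0$ with
$\omega(r)\le r^{1+2\alpha}$ for small $r$.

Let $\eta$ be small, and let $i<k$ satisfy
$\eps_i,\eps_k\in(\eta^{1+\alpha},\eta]$. Then
$\phi_i(x^*)\le\eta^{1+2\alpha}\le\eta^\alpha\eps_k$ and $\phi_k(x^*)\ge0$.
With $b_i=\nabla\phi_i(x^*)$, Taylor's formula at $x^*$ gives
\[
\eps_k\le\phi_i(x_k)-\phi_k(x_k)
\le\big(\eta^\alpha+K\|b_i-b_k\|+C\eta\big)\eps_k .
\]
So there is $\eta_0\in(0,1)$ such that $\|b_i-b_k\|\ge1/(2K)$ when
$\eta\le\eta_0$. The vectors $b_i$ are bounded, so at most $C$ loops have a
violation in $(\eta^{1+\alpha},\eta]$. The interval $(\eps,\eta_0]$ is covered
by $O(\log\log(1/\eps))$ intervals of this form, and $N(\eta_0)\le C$ by
\eqref{crude}.
\end{proof}

\section{Examples}\label{sec:eg}

When Setting II is applied to a SIP below, the extensions are constant.

\begin{eg}[The logarithmic bound is attained]\label{eg:log}
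For Setting II we vary the data of \cite[Example~2.1]{SK}. Let
\[
f=0,\quad X=[-1,1]\times[-10,10],\quad U=[-1,1],\quad g=x_2-2ux_1+u^2 .
\]
Let $|\delta|<1$ and $c=c_2(-2a,1)$, where $c_2>0$ and $a\in(0,1)$ is not a
dyadic rational. The cuts are tangents to the parabola $x_2+\delta=x_1^2$, and
the first two have parameters $1$ and $-1$. If $\alpha<a<\beta$ are the closest
parameters used so far, the next iterate is
$((\alpha+\beta)/2,\ \alpha\beta-\delta)$. Its violation is
$(\beta-\alpha)^2/4$, and it contributes the parameter $(\alpha+\beta)/2$.
Hence $\eps_k=4^{2-k}$ for $k\ge2$.

For Setting I, let $f=0$, $X=[-1,1]$, $g=x$, $h=1-u^2$, $\delta_0=1$, $c>0$ and
$|\delta|<1/2$. The iterates are nondecreasing and $\eps_k=(-\delta-x_k)_+$.
The term of \eqref{H} belonging to $G_0$ shows that the $k$th cut removes no
point $x\ge x_k+\eps_k/2=(x_k-\delta)/2$. Hence $\eps_{k+1}\ge\eps_k/2$.

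In both cases $N(\eps)$ has the exact order $\log(1/\eps)$ for almost all
$(c,\delta)$ in an open set. In particular, finite convergence is not generic.
\end{eg}

\begin{eg}[Exceptional parameters]\label{eg:exc}
We use Setting II. First let $f=0$, $X=U=[-1/2,0]$, $g=(x-u)^2-x^4$ and
$\delta=0$. Then $\F=\{0\}$, and the $k$th cut is $|x-x_k|\ge x^2$. For every
$c>0$, the iterates increase from $x_0=-1/2$, and the point $x_k+x_k^2$
satisfies the cuts of loops $0,\dots,k$. So $x_{k+1}\le x_k+x_k^2$, which gives
$1/|x_{k+1}|\le1/|x_k|+2$ and
\[
f^*-f_k\ge c/(2k+2).
\]
Thus some values of $\delta$ must be excluded.

Next let $X$ and $U$ be the discs of radii $3$ and $1$ about $0\in\re^2$. Let
$f=-\|x\|^2$, $g=1-u^Tx$, $c=0$ and $|\delta|<1/2$. Given $k\ge3$ cuts, some
direction makes an angle of at least $\pi/k$ with all their normals. So $\F_k$
contains a point of norm $(1+\delta)/\cos(\pi/k)$, and
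\[
f^*-f_k\ge(1+\delta)^2\tan^2(\pi/k).
\]
Thus some values of $c$ must be excluded as well.
\end{eg}

\begin{eg}[Disjunctive cuts]\label{eg:disj}
In Setting I, let $p=n\ge2$, $f=0$ and
\[
X=[1/2,2]^n,\qquad g=n-\|u\|^2,\qquad h=(u,\ x-u,\ 5n-\|u\|^2).
\]
Let $(c,\delta)$ be any pair close to $(-e,0)$. The shifted parameter set is
the box $\delta e\le u\le x-\delta e$. With $\rho=\sqrt{n+\delta}$ and
$\nu=-c/\|c\|$,
\[
\F=\{x\in X:\ \|x-\delta e\|\le\rho\},\qquad x^*=\delta e+\rho\nu .
\]
Suppose a cut \eqref{disj} for the shifted problem removes $x\in X$, and put
$y=x-\delta e$. Then $\delta e\le\hat u\le y$ and $\|\hat u\|>\rho$. Since
$y+\hat u\ge x\ge e/2$,
\begin{equation}\label{small}
\|y\|^2-\rho^2\ge(y-\hat u)^T(y+\hat u)\ge\tfrac12\|y-\hat u\| .
\end{equation}
For small $\eps$, the $(n-1)$-dimensional disc
\[
B_\eps=\{x^*+2\eps\nu+w:\ w\perp\nu,\ \|w\|\le\sqrt\eps\}
\]
lies in $X$. On it, $f_c<f^*-\eps$ and $\|y\|^2-\rho^2=O(\eps)$. A relaxation
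with value at least $f^*-\eps$ must remove all of $B_\eps$. By \eqref{small},
one cut removes a part of diameter $O(\eps)$. So at least
$\eps^{-(n-1)/2}/C$ cuts \eqref{disj} are needed, however the points $\hat u$
are chosen. For the parameters covered by Theorem~\ref{thm:lin},
$O(\log(1/\eps))$ ellipsoidal cuts suffice.
\end{eg}

\section{Conclusions and Discussions}\label{sec:con}

For generic linear and constant terms, the asymptotic convergence theorem of
\cite{HN} can be strengthened on compact sets to a linear rate, and continuity
of the value function is not needed. With ellipsoidal cuts, polynomial
extensions are not needed either. The order $\log(1/\eps)$ is exact for both
methods.

Our bounds count loops, and say nothing about the cost of the subproblems.
The constants depend on the instance, and the volume argument makes them
exponential in $n$. The numerical constants in \eqref{H} were chosen for a
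short proof, and we have not tested the method numerically. Two questions seem
natural. Can the expectation of $N(\eps)$ over random $(c,\delta)$ be bounded
logarithmically, with explicit constants? Is there a comparable cut for lower
level equalities whose Jacobian loses rank?

\end{document}
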